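# The Rate Memory Tradeoff for Small Caches with a Single Demand Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type of a demand in the $(N,K)$ cache network is the sorted list $g_1\ge\dots\ge g_N$ of the numbers of users requesting each file. Each of the small cache lower bounds of Vijith Kumar, Rai and Jacob is derived from a single type. We ask for the optimal rate when only one type has to be served, assuming that $N\ge2$ and that every file is requested. We show that the cut set bound $N-NM$ is attained if and only if $M\le 1/(K-g_N+1)$. For every type with $g_N=1$, we determine the exact tradeoff on an explicit interval beyond this point. For $g_N\ge2$, we do so under a balance condition on the type, and otherwise bound the slope from both sides. The lower bounds hold for all schemes, linear or not. The new schemes are linear and are obtained from regenerating codes.

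## I. Introduction

In the $(N,K)$ cache network of Maddah-Ali and Niesen [1], a server holds $N\geq 2$ independent files $W_1,\dots,W_N$ of unit size and broadcasts to $K$ users. User $U_l$ has a cache $Z_l$ of size $M$, which is filled before the requests are known. Given a demand $\mathbf d=(W_{d_1},\dots,W_{d_K})$, the server sends a message $X_{\mathbf d}$ of size at most $R$. Caches and messages are functions of the files, and

$$H(Z_l)\le M,\qquad H(X_{\mathbf d})\le R,\qquad H(W_{d_l}\mid Z_l,X_{\mathbf d})=0. \tag{1}$$

We consider demands in which every file is requested, so $N\le K$. Chen et al. [2] attained the cut set bound $R\ge N-NM$ for $M\le 1/K$. Gómez-Vilardebó [3] achieved the pair

$$(M,R)=\left(\frac{N}{K(N-1)},\ N-\frac{N+1}{K}\right). \tag{2}$$

It is convenient to measure rates by their excess over the cut set bound,

$$\Delta=R+NM-N .$$

In this notation, Vijith Kumar, Rai and Jacob [4] proved that

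$$KM-1\le K\Delta\quad (K\le 2N-1),\qquad KM-1\le \frac{K(K-2N+3)}{2}\,\Delta\quad (K\ge 2N). \tag{3}$$

The first bound shows that (2) is optimal. They left open whether the second can be met.

Following Tian [5], the *type* of a demand is the vector $\mathbf g=(g_1,\dots,g_N)$ of its request counts, sorted so that $g_1\ge\dots\ge g_N\ge1$. Each proof in [4] uses only the cyclic shifts of one demand. The first uses the type $(2,\dots,2,1,\dots,1)$ and the second uses $(K-2N+3,2,\dots,2,1)$. This suggests a question: **how does the small cache tradeoff depend on the type, and how much can one type prove?**

Call $(M,R)$ *achievable for* $\mathbf g$ if a single placement serves every demand of type $\mathbf g$ at rate at most $R$. The server thus knows the request counts in advance, but not which files or users they belong to. Let $R^*_{\mathbf g}(M)$ be the infimum of such rates. Tian [5] studied this function for small networks by computer. Shao et al. [6] studied restricted types in the $(3,3)$ network and gave a scheme for demands in which every file is requested. We know of no formula beyond $M=1/K$ for general types.

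For a type $\mathbf g$, let

$$s=g_N,\qquad L=K-s+1,\qquad \kappa_j=g_1+\dots+g_j,$$

$$\Lambda=\max\left\{L,\ \max_{1\le j\le N-1}\frac1j\binom{\kappa_j+1}{2}\right\}. \tag{4}$$

We call $\mathbf g$ *nearly balanced* if $s\ge 2$ and

$$\binom{\kappa_j-s+2}{2}+K-\kappa_j+(s-1)(g_1-s)\le \frac jN\binom{L+1}{2}\quad\text{for } 1\le j\le N-1. \tag{5}$$

Our results, summarised in Table I, are the following.

- For every type, the cut set bound is attained exactly when $M\le 1/L$.
- For every type with $s=1$, and for every nearly balanced type, we find the exact tradeoff on an interval starting at $1/L$.
- For the remaining types, we bound the slope at $1/L$ from both sides.
- For $K\ge 2N$, the second bound in (3) is tight for its own type if and only if $N=2$. We also find the best bound of that form which any single type can give.

**Table I.** Exact tradeoffs for small caches. The endpoint $M_{\mathbf g}>1/K$ is given in Theorem 6.

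| Work | Demands | Cache size | Excess $\Delta$ |
|---|---|---|---|
| [2] | all types together | $[0,\frac1K]$ | $0$ |
| [3], [4] | all types together, $K\le 2N-1$ | $[\frac1K,\frac{N}{K(N-1)}]$ | $\frac{KM-1}{K}$ |
| This paper | any one type | $[0,\frac1L]$ | $0$ |
| This paper | one type with $s=1$ | $[\frac1K,M_{\mathbf g}]$ | $\frac{KM-1}{\Lambda}$ |
| This paper | one nearly balanced type | $[\frac1L,\frac{2N}{2NL-L-1}]$ | $\frac{2N(LM-1)}{L(L+1)}$ |

Our lower bounds take from [4] the idea of adding caches one at a time when $N-1$ files are known. A related accounting of residual cache entropy appears in the private caching converse of Fang, Liu and Kang [7]. Our schemes cache sums across files, as in [2], and let the broadcast remove interference, as in Tian and Chen [8]. They use the product matrix regenerating code of Rashmi, Shah and Kumar [9] to specify the linear relations among the caches. An MDS coded version of [2], similar to our Lemma 4, was used for private caching by Namboodiri and Rajan [10].

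We write $[n]=\{1,\dots,n\}$, and $W_{\bar n}$ for all files except $W_n$. For a given demand, $G_n$ is the set of indices of the users requesting $W_n$.

## II. Example Networks

Two examples show the effects that the general results describe.

### A. Case I: The $(3,5)$ cache network

For the type $(2,2,1)$, the results of [3], [4] give the tradeoff $10M+5R=14$ on $[\frac15,\frac3{10}]$. The type $(3,1,1)$ behaves differently.

Take the demand $(W_1,W_1,W_1,W_2,W_3)$. Section III finds nonnegative numbers $\tau,\delta_1,\delta_2,\delta_3$, with sum at most $\Delta$, that have the following property. Once $W_1$ and $W_2$ are known, $Z_5$ adds entropy at least $M-\tau-\delta_3-\sum_{l\in S}\delta_{d_l}$ to the caches of any $S\subseteq[4]$. Given these two files, the five caches together hold at most one file. Using symmetry, and letting $S$ grow in order of increasing $\delta_{d_l}$, we get

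$$5M-1\le 5(\tau+\delta_3)+\begin{cases}6\delta_1+4\delta_2,&\delta_2\le\delta_1,\\ 9\delta_1+\delta_2,&\delta_1\le\delta_2.\end{cases}$$

In both cases the right side is at most $6\Delta$, so $13M+6R\ge17$.

The bound can be tight only if the whole excess is assigned to the most requested file. The scheme of Theorem 3 does this and achieves $(\frac14,\frac{55}{24})$, which meets the bound. At $M=\frac14$ the type $(2,2,1)$ needs the larger rate $\frac{23}{10}$.

### B. Case II: The $(3,6)$ cache network

Consider the type $(2,2,2)$. Split $W_n$ into five symbols and add a parity symbol, giving $w_{n,1},\dots,w_{n,6}$. User $U_l$ caches $w_{1,l}+w_{2,l}+w_{3,l}$, and the server sends $w_{n,l}$ for all $l\notin G_n$.

Each user receives four symbols of its file and extracts a fifth from its cache. The pair $(\frac15,\frac{12}{5})$ is therefore achievable. It lies on the cut set bound although $M>1/K$.

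## III. New Lower Bounds

The set of demands of type $\mathbf g$ is invariant under permutations of the users and of the files. By the space sharing argument of [5, Proposition 3.1], we may assume that joint entropies are invariant under these permutations. Then

$$h_t=H(Z_i\mid Z_S,W_{\bar n}),\qquad |S|=t-1,\quad i\notin S,$$

depends only on $t$. The chain rule gives

$$\sum_{t=1}^{L}h_t=H(Z_{[L]}\mid W_{\bar n})\le H(W_n)=1. \tag{6}$$

Fix a demand with $|G_n|=g_n$ for every $n$, and let $X$ be its broadcast. Define

$$\delta_n=M-H(W_n\mid X),\qquad \tau=\sum_{n=1}^N H(W_n\mid X)-H(W_{[N]}\mid X).$$

**Lemma 1.** *The numbers $\tau,\delta_1,\dots,\delta_N$ are nonnegative, and their sum is at most $\Delta$. Moreover, $H(Z_l\mid X,W_{d_l})\le\delta_{d_l}$ for every $l$.*

*Proof.* Subadditivity gives $\tau\ge0$. By (1),

$$0\le H(Z_l\mid X,W_{d_l})=H(Z_l\mid X)-H(W_{d_l}\mid X)\le\delta_{d_l}.$$

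Since every file is requested, each $\delta_n$ is nonnegative. Finally,

$$\tau+\sum_n\delta_n=NM-H(W_{[N]}\mid X)\le NM-(N-R).\qquad∎$$

**Lemma 2.** *For every $n$ and every $S\subseteq[K]\setminus G_n$,*

$$M-h_{|S|+1}\le\tau+\delta_n+\sum_{l\in S}\delta_{d_l}.$$

*Proof.* For $i\in G_n$,

$$\begin{aligned}
h_{|S|+1}&\ge H(Z_i\mid Z_S,W_{\bar n},X)\\
&\overset{(a)}{\ge} H(W_n\mid Z_S,W_{\bar n},X)\\
&\ge H(W_n\mid W_{\bar n},X)-\sum_{l\in S}H(Z_l\mid W_{\bar n},X)\\
&\overset{(b)}{\ge} H(W_n\mid X)-\tau-\sum_{l\in S}H(Z_l\mid W_{\bar n},X)\\
&\overset{(c)}{\ge} M-\delta_n-\tau-\sum_{l\in S}\delta_{d_l},
\end{aligned}$$

where

- (a) holds because $U_i$ decodes $W_n$;
- (b) uses $H(W_{\bar n}\mid X)\le\sum_{n'\ne n}H(W_{n'}\mid X)$;
- (c) uses Lemma 1 and the fact that $W_{d_l}$ is among $W_{\bar n}$ for $l\in S$. ∎

### A. Case I: Arbitrary types

**Theorem 1.** *Every pair achievable for $\mathbf g$ satisfies $LM-1\le\Lambda\Delta$.*

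*Proof.* List the $L-1$ users outside $G_N$ in nondecreasing order of $\delta_{d_l}$, and let $S_t$ consist of the first $t-1$ of them. For $\theta\ge0$, let $J_\theta=\{n\le N-1:\delta_n>\theta\}$.

Suppose that $J_\theta$ has $j$ elements. The users requesting these files number some $\kappa\le\kappa_j$, and they come last in the list. Hence

$$\sum_{t=1}^L\big|\{l\in S_t:d_l\in J_\theta\}\big|=\binom{\kappa+1}{2}\le\Lambda|J_\theta|. \tag{7}$$

It follows that

$$\begin{aligned}
LM-1&\overset{(a)}{\le}L(\tau+\delta_N)+\sum_{t=1}^L\sum_{l\in S_t}\delta_{d_l}\\
&=L(\tau+\delta_N)+\int_0^\infty\sum_{t=1}^L\big|\{l\in S_t:d_l\in J_\theta\}\big|\,d\theta\\
&\overset{(b)}{\le}L(\tau+\delta_N)+\Lambda\sum_{n=1}^{N-1}\delta_n\ \overset{(c)}{\le}\ \Lambda\Delta,
\end{aligned}$$

where

- (a) uses (6) and Lemma 2 with $n=N$;
- (b) uses (7);
- (c) uses $L\le\Lambda$ and Lemma 1. ∎

### B. Case II: Nearly balanced types

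When $s\ge2$, it helps to vary the file to which Lemma 2 is applied. Note that in this case

$$L\ge(N-1)s+1\ge 2N-1. \tag{8}$$

**Theorem 2.** *If $\mathbf g$ is nearly balanced, every pair achievable for $\mathbf g$ satisfies*

$$LM-1\le\frac1N\binom{L+1}{2}\Delta .$$

*Proof.* Choose $p$ with $\delta_p$ maximal. List all users in nondecreasing order of $\delta_{d_l}$, with $G_p$ last. Put $n_t=p$ for $t\le K-g_p+1$, and $n_t=N$ for the remaining $g_p-s$ values of $t\le L$. Let $S_t$ consist of the first $t-1$ users outside $G_{n_t}$.

Let $J_\theta=\{n\in[N]:\delta_n>\theta\}$. By (6) and Lemma 2,

$$LM-1\le L\tau+\int_0^\infty\sum_{t=1}^L\nu_t(\theta)\,d\theta,$$

where

$$\nu_t(\theta)=\mathbf 1\{n_t\in J_\theta\}+\big|\{l\in S_t:d_l\in J_\theta\}\big| .$$

Suppose that $J_\theta$ has $j\ge1$ files, requested by $\kappa\le\kappa_j$ users in all. Then $p\in J_\theta$, and

$$\nu_t(\theta)=\begin{cases}\max\{1,\,t-K+\kappa\},&n_t\in J_\theta,\\ t-K+\kappa+s-1,&n_t\notin J_\theta.\end{cases}$$

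The second case occurs for at most $g_1-s$ values of $t$, and never when $j=N$. Also,

$$\sum_{t=1}^L\max\{1,\,t-K+\kappa\}\le\sum_{t=1}^L\max\{1,\,t-K+\kappa_j\}=\binom{\kappa_j-s+2}{2}+K-\kappa_j .$$

So $\sum_t\nu_t(\theta)$ is at most the left side of (5) when $j<N$, and equals $\binom{L+1}{2}$ when $j=N$. In both cases it is at most $\frac jN\binom{L+1}{2}$. Integrating over $\theta$ gives

$$LM-1\le L\tau+\frac1N\binom{L+1}{2}\sum_n\delta_n .$$

By (8), $L\le\frac1N\binom{L+1}{2}$. Lemma 1 completes the proof. ∎

## IV. New Caching Schemes

Let $\mathbb F$ be a finite field of characteristic two with more than $K$ elements, and fix distinct $x_1,\dots,x_K\in\mathbb F$.

All our schemes come from one lemma. Its hypothesis is a repair property: a coordinate of a codeword is determined by the other coordinates in its group, together with one symbol from each member of a set of helpers.

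**Lemma 3.** *Let $Y$ be an $m$ dimensional space over $\mathbb F$. Let $C_1,\dots,C_N$ be subspaces of $Y^K$, each of codimension $F>0$, and let $0\le j\le N$.*

*For a demand of type $\mathbf g$, let $J$ be a set of $j$ most requested files, and let $T=\bigcup_{n\in J}G_n$. Suppose that for each such demand there is a linear functional $\lambda$ on $Y$ such that, for all $n$, all $i\in G_n$ and all $\mathbf c=(c_1,\dots,c_K)\in C_n$,*

$$c_l=0\ \ (l\in G_n\setminus\{i\})\quad\text{and}\quad\lambda(c_l)=0\ \ (l\in T)\qquad\Longrightarrow\qquad c_i=0. \tag{9}$$

*Then $(M,R)=\big(\frac mF,\ N-\frac{Nm-j}{F}\big)$ is achievable for $\mathbf g$. For this pair, $\Delta=j/F$.*

*Proof.* Identify $Y$ with $\mathbb F^m$, and write $\lambda(c)=y\cdot c$.

*Placement.* Represent $W_n$ as a vector $(w_{n,1},\dots,w_{n,K})$ of the $F$ dimensional space $C_n^\perp\subseteq Y^K$. User $U_l$ caches the $m$ symbols $Z_l=\sum_n w_{n,l}$.

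*Delivery.* Let $I_l=\operatorname{span}\{y\}$ for $l\in T$, and $I_l=\{0\}$ otherwise. Define

$$V_n=\{\mathbf w\in C_n^\perp:\ w_l\in I_l\text{ for all }l\notin G_n\}.$$

We claim that for each $i\in G_n$ the map $\pi_i:V_n\to Y/I_i$, $\mathbf w\mapsto w_i+I_i$, is onto.

If it is not, some nonzero $a\in I_i^\perp$ satisfies $a\cdot w_i=0$ for all $\mathbf w\in V_n$. The vector with $a$ in position $i$ and zeros elsewhere then belongs to

$$V_n^\perp=C_n+\{\mathbf b:\ b_l=0\text{ for }l\in G_n,\ \ b_l\in I_l^\perp\text{ for }l\notin G_n\}.$$

So there is $\mathbf c\in C_n$ with $c_i=a$, with $c_l=0$ on $G_n\setminus\{i\}$, and with $c_l\in I_l^\perp$ for every $l$. This contradicts (9), and the claim follows.

The kernels of the maps $\pi_i$, $i\in G_n$, therefore have a common codimension $r_n\ge m-\mathbf 1\{n\in J\}$ in $V_n$. A space over $\mathbb F$ is not a union of $K$ or fewer proper subspaces. We can thus choose, one basis vector at a time, a subspace $Q_n\subseteq V_n$ of dimension $r_n$ that meets each of these kernels trivially.

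The server sends the coset of $W_n$ modulo $Q_n$, for every $n$. This takes $\sum_n(F-r_n)\le NF-Nm+j$ symbols.

*Decoding.* Let $i\in G_n$, and consider two libraries that give the same broadcast and the same $Z_i$. Their difference consists of vectors $\mathbf u_{n'}\in Q_{n'}$, $n'\in[N]$, with $\sum_{n'}u_{n',i}=0$.

For $n'\ne n$ we have $i\notin G_{n'}$, so $u_{n',i}\in I_i$. Hence $u_{n,i}\in I_i$ as well. Thus $\mathbf u_n\in Q_n\cap\ker\pi_i=\{0\}$, and $U_i$ can determine $W_n$. ∎

The decoding step shows where the saving comes from. At each user, the interference from all $N-1$ unwanted files lies in a single space of dimension at most one.

**Lemma 4.** *The pair $(\frac1L,\ N-\frac NL)$ is achievable for $\mathbf g$.*

*Proof.* Apply Lemma 3 with $Y=\mathbb F$ and $j=0$. Let each $C_n$ be a Reed–Solomon code of length $K$ and dimension $s-1$ (the zero code if $s=1$). A codeword with $s-1$ zero coordinates is zero, so (9) holds. Here $F=L$. ∎

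Below we use a standard consequence of Lagrange interpolation. If $A\subseteq[K]$ and $\alpha_l=\prod_{l'\in A\setminus\{l\}}(x_l-x_{l'})^{-1}$, then

$$\sum_{l\in A}\alpha_l\,\phi(x_l)=0\quad\text{whenever }\deg\phi\le|A|-2. \tag{10}$$

### A. Case I: $s=1$

**Theorem 3.** *Let $s=1$ and $1\le j\le N-1$. There is a pair achievable for $\mathbf g$ with*

$$M=\frac{2(N-1)}{2K(N-1)-\kappa_j-1},\qquad KM-1=\frac1j\binom{\kappa_j+1}{2}\Delta .$$

*Proof.* Write $\kappa=\kappa_j$, so that $\kappa\le K-1$. Let $P$ be the space of polynomials in $z$ of degree less than $\kappa$, and let

$$Y=P^N/\{(\phi,\dots,\phi):\phi\in P\}.$$

Then $m=(N-1)\kappa$, and the map $e_n:P\to Y$ into the $n$th component is injective.

Let $C_n$ consist of the vectors $\big(e_nf(x_l,z)\big)_{l\in[K]}$, where $f(x,z)=f(z,x)$ has degree less than $\kappa$ in each variable. This is the minimum bandwidth code of [9] with $\kappa$ helpers. Its dimension is $\binom{\kappa+1}{2}$, so

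$$F=K(N-1)\kappa-\binom{\kappa+1}{2}.$$

Take the coefficients $\alpha_l$ of (10) with $A=[K]$. For a given demand, put

$$\lambda(\phi_1,\dots,\phi_N)=\sum_{l=1}^K\alpha_l\,\phi_{d_l}(x_l).$$

By (10), this functional is well defined on $Y$.

Suppose that $\mathbf c\in C_n$ satisfies the hypotheses of (9). Then $\lambda(c_l)=\psi(x_l)$, where

$$\psi(x)=\sum_{l'\in G_n}\alpha_{l'}f(x,x_{l'}).$$

The polynomial $\psi$ has degree less than $\kappa$ and vanishes at the $\kappa$ points indexed by $T$, so $\psi=0$. By the symmetry of $f$,

$$\alpha_ic_i=\sum_{l'\in G_n}\alpha_{l'}c_{l'}=e_n\psi(z)=0 .$$

This proves (9). Lemma 3 gives $M=m/F$, $KM-1=\binom{\kappa+1}{2}/F$ and $\Delta=j/F$. ∎

### B. Case II: $s\ge2$

We now combine the last two constructions. For $j\in[N]$, let

$$\Gamma_j=\binom{\kappa_j-s+2}{2}+(s-1)(g_j-s).$$

In particular, $\Gamma_N=\binom{L+1}{2}$.

**Theorem 4.** *Let $s\ge2$ and $j\in[N]$. There is a pair achievable for $\mathbf g$ with $M>1/L$ and $LM-1=\frac{\Gamma_j}{j}\Delta$. For $j=N$, its cache size is $M=\frac{2N}{2NL-L-1}$.*

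*Proof.* Write $\kappa=\kappa_j$. Consider the symmetric polynomials $f(x,z)=\sum_{0\le a,b<\kappa}f_{ab}x^az^b$ such that

$$f_{ab}=0\quad\text{whenever }\max\{a,b\}>\kappa-s\text{ and }\min\{a,b\}\ge g_j-s. \tag{11}$$

They form a space of dimension $\Gamma_j$. Their degree in each variable is less than $\mu$, where $\mu=\kappa$ for $j<N$ and $\mu=L$ for $j=N$.

Let $P$ be the space of polynomials in $z$ of degree less than $\mu$. Let $Y=P^N$, so that $m=N\mu$, and let $e_n$ be the inclusion of the $n$th component. Let $C_n$ consist of the vectors $\big(c(x_l)\big)_{l\in[K]}$ with

$$c(x)=\rho(x)+x^{s-1}e_nf(x,z),$$

where $f$ is as above and $\rho$ is any polynomial of degree at most $s-2$ with coefficients in $Y$.

The degree of $c$ is at most $s+\mu-2\le K-1$, so its values determine $\rho$ and $f$. Hence $\dim C_n=(s-1)m+\Gamma_j$, and

$$F=Lm-\Gamma_j>0 .$$

For a given demand, define $\alpha_l$ for $l\in G_n$ by (10) with $A=G_n$. Put

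$$\lambda(\phi_1,\dots,\phi_N)=\sum_{l=1}^K\alpha_lx_l^{s-1}\phi_{d_l}(x_l).$$

Suppose that $\mathbf c\in C_n$ satisfies the hypotheses of (9). Write

$$\Psi(x)=\lambda(c(x))=\lambda(\rho(x))+x^{s-1}\psi(x),\qquad \psi(x)=\sum_{l\in G_n}\alpha_lx_l^{s-1}f(x,x_l).$$

We show that $\Psi=0$.

- If $n\notin J$, then $\Psi$ vanishes at the points indexed by the disjoint sets $T$ and $G_n\setminus\{i\}$. There are at least $\kappa+s-1$ of these, while $\deg\Psi\le\kappa+s-2$.
- If $n\in J$, then $|G_n|\ge g_j$. By (11), every term $x^az^b$ of $f$ with $a>\kappa-s$ has $s-1+b\le g_j-2$. By (10), such terms contribute nothing to $\psi$. Thus $\deg\Psi\le\kappa-1$, and $\Psi$ vanishes at the $\kappa$ points indexed by $T$.

Since $\deg\rho\le s-2$, it follows that $\psi=0$. Using (10) for $\rho$ and the symmetry of $f$, we obtain

$$\alpha_ic_i=\sum_{l\in G_n}\alpha_lc(x_l)=e_n\psi(z)=0 .$$

This proves (9). Lemma 3 gives $M=m/F$, $LM-1=\Gamma_j/F$ and $\Delta=j/F$. For $j=N$ we have $m=NL$, which gives the stated cache size. ∎

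## V. The Exact Tradeoff and Comparison with Previous Bounds

Lemma 1 gives $\Delta\ge0$, and Theorem 1 gives $\Delta>0$ when $M>1/L$. Memory sharing between $(0,N)$ and the pair of Lemma 4 therefore proves the following.

**Theorem 5.** *For every type, $R^*_{\mathbf g}(M)=N-NM$ if and only if $M\le\frac{1}{K-g_N+1}$.*

The types with $s=1$ are thus exactly those that force the tradeoff to bend at $1/K$. For all of them, the next segment has the following form.

**Theorem 6.** *For every type with $s=1$,*

$$R^*_{\mathbf g}(M)=N-NM+\frac{KM-1}{\Lambda},\qquad \frac1K\le M\le M_{\mathbf g}.$$

*If $\Lambda=K$, then $M_{\mathbf g}=\frac{N}{K(N-1)}$. Otherwise $M_{\mathbf g}=\frac{2(N-1)}{2K(N-1)-\kappa_j-1}$, where $j$ is the largest index attaining the maximum in (4).*

*Proof.* Theorem 1 gives the lower bound, and the pair of Lemma 4 meets it at $M=1/K$. At $M=M_{\mathbf g}$, it is met by (2) if $\Lambda=K$, and by the pair of Theorem 3 otherwise. Memory sharing covers the interval. ∎

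In particular, the pair (2) is optimal for $\mathbf g$ if and only if $s=1$ and $\kappa_j(\kappa_j+1)\le2jK$ for all $j<N$. Indeed, in every other case the convex function $R^*_{\mathbf g}$ falls strictly below the line from $(\frac1K,N-\frac NK)$ to (2) just after $1/K$. Sharing memory between that point of $R^*_{\mathbf g}$ and (2) then gives an improvement at every intermediate cache size. It is in this sense, along the segment ending at (2), that we mean optimality here; the isolated endpoint is not decided when the condition fails. Taking $j=N-1$ shows that no single type makes this segment optimal when $K\ge2N$.

For $s\ge2$, let $\sigma_{\mathbf g}$ be the least constant such that $LM-1\le\sigma_{\mathbf g}\Delta$ for all pairs achievable for $\mathbf g$. By convexity and Theorem 5, the right derivative of $R^*_{\mathbf g}$ at $1/L$ is $-N+L/\sigma_{\mathbf g}$.

**Theorem 7.** *If $\mathbf g$ is nearly balanced, then*

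$$R^*_{\mathbf g}(M)=N-NM+\frac{2N(LM-1)}{L(L+1)},\qquad \frac1L\le M\le\frac{2N}{2NL-L-1}.$$

*For every type with $s\ge2$,*

$$(1-\eta)\Lambda\le\max_{j\in[N]}\frac{\Gamma_j}{j}\le\sigma_{\mathbf g}\le\Lambda,\qquad \eta=\frac{2(s-1)\sqrt{N-1}}{K-s}<\frac{2}{\sqrt{N-1}} .$$

*Proof.* The first statement follows from Theorem 2, Lemma 4 and Theorem 4 with $j=N$. The two bounds on $\sigma_{\mathbf g}$ follow from Theorems 4 and 1.

It remains to compare $\Gamma_j/j$ with $\Lambda$. By (8) and $\kappa_{N-1}=L-1$, the maximum in (4) is attained at some $j<N$. For this $j$,

$$\binom{\kappa_j+1}{2}-\Gamma_j=(s-1)\left(\kappa_j-g_j+\frac s2+1\right)\le(s-1)\kappa_j,$$

so $\Gamma_j/j\ge\big(1-\frac{2(s-1)}{\kappa_j+1}\big)\Lambda$. The maximality of $j$ gives

$$(\kappa_j+1)^2\ge\frac{\kappa_j(\kappa_j+1)}{j}\ge\frac{(K-s)^2}{N-1}.$$

Hence $\Gamma_j/j\ge(1-\eta)\Lambda$. The bound on $\eta$ follows from $K-s\ge(N-1)s$. ∎

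**Remark 1.** Every type $(s,\dots,s)$ with $s\ge2$ is nearly balanced. The left side of (5) is then convex in $j$, the inequality holds at $j=1$ by (8), and it is an equality at $j=N$.

Moreover, if $N$ is fixed and $g_n/K\to1/N$ for all $n$, then (5) holds for large $K$, because $(j-1)^2/j<(N-1)^2/N$ for $j<N$. The type of a uniformly random demand is therefore nearly balanced with probability tending to one as $K\to\infty$.

We can now say how far the method of [4] can be taken.

**Corollary 1.** *Let $K\ge2N$.*

1. *For the type $(K-2N+3,2,\dots,2,1)$, the best constant in the second bound of (3) is*
$$\max\left\{\binom{K-2N+4}{2},\ \frac1{N-1}\binom K2\right\}.$$
*It equals the constant in (3) for $N=2$, and is strictly smaller for $N\ge3$.*

2. *Every scheme that serves all types satisfies*
$$R\ge N-NM+\frac{2(N-1)}{K-1}\left(M-\frac1K\right).$$
*There is no single type for which this inequality holds with a larger coefficient of $M-\frac1K$.*

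*Proof.* For the first statement, put $g=K-2N+3$. Then

$$\frac1j\binom{\kappa_j+1}{2}=2j+2g-3+\frac{(g-1)(g-2)}{2j}.$$

This is convex in $j$, so its maximum is at $j=1$ or $j=N-1$. The value at $j=N-1$ exceeds $K$, and Theorem 6 gives the stated constant. The constant $Kg/2$ in (3) exceeds the two values by

$$g(N-2)\qquad\text{and}\qquad\frac{K(N-2)(K-2N+1)}{2(N-1)},$$

respectively.

For the second statement, take $g_N=1$ and let $g_1,\dots,g_{N-1}$ differ by at most one. For $j\le N-2$ we have $g_1\le2g_{j+1}$, so

$$\binom{\kappa_{j+1}+1}{2}-\binom{\kappa_j+1}{2}\ge g_{j+1}(\kappa_j+1)\ge\frac1j\binom{\kappa_j+1}{2}.$$

The terms indexed by $j$ in (4) are therefore nondecreasing, and $\Lambda=\frac1{N-1}\binom K2$. Theorem 1 gives the inequality.

Every other type with $s=1$ has $\Lambda$ at least this large, and attains its bound by Theorem 6. Every type with $s\ge2$ meets the cut set bound beyond $1/K$ by Theorem 5. ∎

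Table II lists the results for the $(3,6)$ network, where [4] gives $21M+9R\ge26$ from the type $(3,2,1)$.

**Table II.** The $(3,6)$ cache network.

| Type | Cut set bound attained for | Next segment | Proved exact on |
|---|---|---|---|
| $(4,1,1)$ | $M\le\frac16$ | $24M+10R=29$ | $[\frac16,\frac4{19}]$ |
| $(3,2,1)$ | $M\le\frac16$ | $33M+15R=43$ | $[\frac16,\frac29]$ |
| $(2,2,2)$ | $M\le\frac15$ | $10M+5R=14$ | $[\frac15,\frac14]$ |

**Remark 2.** For the $(2,4)$ network, Theorems 6 and 7 give the lines $8M+6R=11$ for the type $(3,1)$ and $3M+3R=5$ for the type $(2,2)$. Both lines already appear in [5].

## VI. Conclusions

We studied the small cache tradeoff when one demand type, in which every file is requested, has to be served. The least requested file alone determines where the tradeoff leaves the cut set bound. When that file is requested once, the next slope is determined by the partial sums of the request counts through (4). The matching scheme is that of [3] when $\Lambda=K$. Otherwise it comes from a regenerating code whose helpers are the users requesting the most popular files.

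Two questions remain open. For types with $g_N\ge2$ that violate (5), we have only bounds on the slope. We also do not claim that the intervals in Theorems 6 and 7 are the longest on which those formulas hold.
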